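# Counting Implies Shattering: The Sample Complexity of Frequent Subgraph Mining on Every Hereditary Class

Claude

*Autonomous unpublished manuscript*

## Abstract

The VC-dimension bounds used to size samples for frequent subgraph mining are counting bounds: if no transaction contains more than $N$ patterns, the dimension is $O(\log N)$. They ignore how the patterns contain one another, so one may hope for much better bounds on structured classes of graphs.

We prove that counting is nearly optimal on every hereditary class. Any graph with $n$ nodes and $N$ non-isomorphic connected induced subgraphs has among them a Boolean lattice of dimension $\Omega(\ln N/\ln^3(en/\ln N))$, provided that it has an edge. This is an analogue of the Sauer–Shelah lemma in which subsets are identified up to isomorphism. It determines the worst-case VC-dimension, Rademacher average and optimal sample size on every hereditary class, up to polylogarithmic factors, and up to constants when $N$ is exponential in $n$. The proof is information-theoretic, and it also covers non-induced subgraphs and sequential patterns.

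## 1 Introduction

Collections of graphs arising in applications are rarely arbitrary. Molecules have small degrees and few cycles, discussion threads resemble trees, and labels obey the rules of the domain. Many such restrictions are *hereditary*: they survive the deletion of nodes.

Large collections can be mined by sampling. Pellizzoni [Pel22] and Pellizzoni and Vandin [PV23] obtained sufficient sample sizes by bounding the VC-dimension of subgraph containment. Their *c-bound* is essentially the logarithm of the number of distinct patterns in a transaction. The errors measured in [Pel22] were well below the guarantees, which led the author to suggest that sharper bounds might exist.

We ask whether hereditary structure can give such bounds. Can a class have many patterns per transaction, but with occurrences so correlated that few samples suffice? For itemsets it cannot, since the subsets of a transaction form a Boolean lattice. For graphs, isomorphism collapses this lattice, and a pattern destroyed in one place may reappear in another. We show that a large Boolean lattice always survives.

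### 1.1 Related work

#### 1.1.1 Approximate Pattern Mining

Riondato and Upfal [RU14] bounded the VC-dimension of itemsets and exhibited datasets attaining their bound. Liberty et al. [LMTU16] proved that samples are essentially optimal sketches of itemset frequencies. Upper bounds were later obtained for sequential patterns [SSRZ20, STV20] and for collections of graphs [Pel22, PV23], and Monte Carlo Rademacher averages give guarantees adapted to the observed sample [PCVR20]. We know of no earlier lower bound that nearly matches the counting bound on an arbitrary hereditary class.

#### 1.1.2 Counting and Shattering

The Sauer–Shelah lemma [Sau72, She72] bounds a class of VC-dimension $d$ on $m$ points by $(em/d)^d$. Here the points are transactions, which are as numerous as the patterns, so the lemma says nothing. Hanneke and Shaeiri [HS26] recently proved the bound $(1+s+t)^{O(d)}$, where $s$ is the star number [HY15] and $t$ is the threshold dimension. This does not help either: patterns of equal size are incomparable, which forces $s\ge N/n-1$.

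The number of non-isomorphic induced subgraphs has also been studied for its own sake. Shelah [She98] proved that it is exponential in Ramsey graphs, and Krivelevich and Zhukovskii [KZ25] estimated it in random graphs. Our theorem turns any such count into a Boolean lattice.

#### 1.1.3 Proof Techniques

We view finding a copy of a pattern as finding a maximal set in an independence system, as in Karp, Upfal and Wigderson [KUW88]. Our stars adapt those of [HY15]. Lemma 2 uses leave-one-out and compression arguments [HLW94, LW86]. Sharing an information cost among independent inputs is the direct-sum method [CSWY01], and our use of the union of independent random sets was suggested by Gilmer's work on union-closed families [Gil22].

### 1.2 Contributions

Let $L$ be the logarithm of the largest number of patterns in a member of a hereditary class with at most $n$ nodes.

- We prove that the number of patterns of any graph determines the dimension of its largest Boolean lattice of patterns, up to three logarithmic factors. One such factor is necessary (Theorem 3).
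- We derive this from a general counting theorem for families of simplicial complexes (Theorem 4).
- We show that the worst-case VC-dimension on the class lies between $\Omega(L/\ln^3(en/L))$ and $O(L)$, with corresponding bounds for Rademacher averages (Corollary 1 and Theorem 5).
- We show that the optimal sample size, over all algorithms, is $(L+\ln(1/\delta))/\varepsilon^2$ up to the same factor, for both approximate and true frequent subgraph mining (Theorem 6 and Corollary 2).

### 1.3 Roadmap

Section 2 collects definitions and standard tools. Section 3 proves the main theorem, Section 4 treats Rademacher averages, and Section 5 gives the applications. Section 6 discusses what remains open.

## 2 Preliminaries

The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $[d]=\{1,\dots,d\}$, $S+v=S\cup\{v\}$ and $S-v=S\setminus\{v\}$.

### 2.1 Frequent Subgraph Mining

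Graphs are finite and undirected, and may carry node and edge labels from a countable set. We write $H\preceq G$ if $H$ is isomorphic, preserving labels, to an induced subgraph of $G$. A *pattern* is a nonempty connected graph, taken up to isomorphism. Let $N(G)$ be the number of patterns $P\preceq G$.

A *dataset* is a finite multiset of graphs, called transactions. The frequency of a pattern $P$ under a distribution $\pi$ is $f_\pi(P)=\Pr_{G\sim\pi}[P\preceq G]$. For a dataset, $\pi$ is the uniform distribution on its transactions.

**Definition 1** ([RU14, Pel22]). An *$\varepsilon$-close approximation* at threshold $\theta$ is a list of patterns, each with an estimate of its frequency that is correct within $\varepsilon$. The list must include every pattern of frequency at least $\theta$ and none of frequency below $\theta-\varepsilon$.

A class $\mathcal C$ is *hereditary* if it is closed under induced subgraphs. Let $\mathcal C_n$ consist of its members with at most $n$ nodes, and assume that one of them has an edge. Set
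$$L=\max_{G\in\mathcal C_n}\ln N(G),\qquad \Lambda=\frac{L}{\ln^3(en/L)}.$$

### 2.2 Range Spaces and Sample Sizes

**Definition 2.** A set $\mathcal A$ of graphs is *shattered* if each of its subsets equals $\{G\in\mathcal A:P\preceq G\}$ for some pattern $P$. The *VC-dimension* of a collection of graphs is the largest size of a shattered subset. The *Rademacher average* of a sample $\mathcal S=(G_1,\dots,G_m)$ is
$$\mathcal R_{\mathcal S}=\mathbb E\sup_P\frac1m\sum_{i=1}^m\sigma_i\mathbf 1[P\preceq G_i],$$
where the $\sigma_i$ are independent uniform signs.

The next two standard results are used only in Sections 4 and 5.

**Theorem 1** (see [BBL05, Section 3]). Consider a collection of graphs of VC-dimension at most $v$, where $v\ge1$. Every sample of size $m$ from it has $\mathcal R_{\mathcal S}\le C\sqrt{v/m}$. For any distribution on it, the empirical frequencies in $C(v+\ln(1/\delta))/\varepsilon^2$ independent samples are all correct within $\varepsilon$, with probability at least $1-\delta$.

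**Theorem 2** (see [Can20]). Let $k\ge2$, $\varepsilon\le c$ and $\delta\le1/4$. Estimating an arbitrary distribution on $k$ points within total variation distance $\varepsilon$, with probability at least $1-\delta$, requires $c(k+\ln(1/\delta))/\varepsilon^2$ samples.

### 2.3 Entropy

We write $\mathbb H$ for entropy and $\mathbb I$ for mutual information, with natural logarithms. Besides the chain rule, we use three elementary facts [CT06].

- **(E1)** For any distribution $\nu$, $\mathbb I(X;M)$ is at most the expected Kullback–Leibler divergence from $\nu$ of the law of $M$ given $X$.
- **(E2)** If $X_1,\dots,X_R$ are independent, then $\sum_i\mathbb I(X_i;M)\le\mathbb I(X_1,\dots,X_R;M)$.
- **(E3)** A bit of mean $p$ has entropy at most $p\ln(e/p)$. This function is concave and increasing on $[0,1]$.

## 3 VC Dimension of Subgraphs

**Definition 3.** A *cube* of dimension $d$ in $G$ is a family of patterns $H_S\preceq G$, indexed by $S\subseteq[d]$, such that
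$$H_S\preceq H_{S'}\iff S\subseteq S'.$$
Let $b(G)$ be the largest dimension of a cube in $G$.

**Theorem 3** (Main theorem). Let $G$ have at most $n$ nodes and at least one edge, and put $N=N(G)$ and $b=b(G)$. Then
$$b\ln2\ \le\ \ln N\ \le\ C\,b\ln^3\frac{en}{b}.$$
Consequently, $b\ge c\ln N/\ln^3(en/\ln N)$.

**Corollary 1.** For every hereditary class $\mathcal C$, the largest VC-dimension of a dataset from $\mathcal C_n$ lies between $c\Lambda$ and $1+L/\ln2$.

*Proof.* A member of a shattered set of size $v$ contains at least $2^{v-1}$ patterns. This is the argument of [Pel22, Theorem 8], and it gives the upper bound.

For the lower bound, take a largest cube in a graph attaining $L$. The $b$ graphs $H_{[b]-i}$ belong to $\mathcal C_n$. They are shattered, because $H_S\preceq H_{[b]-i}$ exactly when $i\notin S$. ∎

One logarithm in Theorem 3 is necessary. Take a complete graph with $q$ node labels, each used $n/q\ge2$ times, so that $N=(n/q+1)^q-1$. In a cube, for each $i$ some label occurs more often in $H_{\{i\}}$ than in $H_{[b]-i}$, and hence more often than in any other $H_{\{j\}}$. These labels are distinct, so $b\le q$ and $\ln N=\Omega(b\ln(en/b))$.

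### 3.1 From Graphs to Complexes

A *complex* on a finite set $V$ is a nonempty family of subsets of $V$ that is closed under taking subsets. Its maximal members are its *facets*. We will represent a pattern by the complex of node sets that can be deleted without destroying all its copies.

**Definition 4.** Let $\mathcal B$ be a family of complexes on $V$. A *star* of $\mathcal B$ is a pair of disjoint sets $T,D\subseteq V$ such that, for each $v\in D$, some $\Delta_v\in\mathcal B$ satisfies
$$T\cup(D-v)\in\Delta_v\qquad\text{and}\qquad T+v\notin\Delta_v.$$
Its size is $|D|$.

**Theorem 4.** Let $|V|\le n$ and let $1\le d\le n$ be an integer. Suppose that $\mathcal B$ has no star of size greater than $d$, and that no two members of $\mathcal B$ share a facet. Then
$$\ln|\mathcal B|\le 2^{38}\,d\ln^3(en/d).$$

We prove this in Sections 3.2–3.4.

*Proof of Theorem 3 from Theorem 4.* The patterns of a cube are distinct, so $2^b\le N\le2^n$. An edge gives $b\ge1$.

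Delete the nodes of $G$ in a fixed order. Each pattern of $G$ ceases to be contained at exactly one step. Hence there are a node set $W$, a node $\rho\in W$ and a set $\mathcal Q$ of at least $N/n$ patterns that are contained in $G[W]$ but not in $G[W-\rho]$. Every copy in $G[W]$ of a pattern of $\mathcal Q$ uses $\rho$.

Put $V=W-\rho$, and for $P\in\mathcal Q$ define
$$\Delta_P=\{Y\subseteq V: P\preceq G[W\setminus Y]\}.$$
Let $Y$ be a facet of $\Delta_P$, and let $X\subseteq W\setminus Y$ induce $P$. Since $\rho\in X$, the set $W\setminus X$ belongs to $\Delta_P$. It contains $Y$, so it equals $Y$. Thus each facet of $\Delta_P$ determines $P$, and the complexes $\Delta_P$ are distinct and share no facets.

Let $(T,D)$ be a star of this family, with $\Delta_v=\Delta_{P_v}$. For each $v\in D$, choose $X_v\subseteq W$ that induces $P_v$ and avoids $T\cup(D-v)$. For $S\subseteq D$, put
$$H_S=G\Big[\{\rho\}\cup\bigcup_{v\in S}X_v\Big].$$
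Each $X_v$ is connected and contains $\rho$, so $H_S$ is connected. Clearly $S\subseteq S'$ implies $H_S\preceq H_{S'}$.

Conversely, suppose that $v\in S\setminus S'$. The node set of $H_{S'}$ avoids $T+v$, and $T+v\notin\Delta_{P_v}$. Therefore $P_v\not\preceq H_{S'}$, whereas $P_v\preceq H_S$. It follows that $H_S\not\preceq H_{S'}$. So the $H_S$ form a cube, and $|D|\le b$.

Theorem 4 now gives $\ln N\le\ln n+2^{38}b\ln^3(en/b)$. The first term is absorbed, since $\ln n\le b\ln(en/b)$.

For the last assertion, put $x=n/b\geq 1$ and $y=n/\ln N>1$. We have proved that $x\le Cy\ln^3(ex)$. As $\ln^3(ex)=O(\sqrt x)$, this gives $x=O(y^2)$, and hence $\ln(ex)=O(\ln(ey))$. ∎

### 3.2 Closures and Witnesses

For the rest of Section 3, fix $V,\mathcal B,n,d$ as in Theorem 4, and set
$$a=n/d,\qquad \ell=\ln(ea),\qquad\eta=2^{-9}.$$
For a complex $\Delta$ and a set $T\in\Delta$, the *free* elements are
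$$F(\Delta,T)=\{v\in V\setminus T:T+v\in\Delta\}.$$
This set can only shrink as $T$ grows. For disjoint sets $T,S$, define the *closure*
$$\mathrm{cl}_T(S)=\{v\in V\setminus T:\ T+v\in\Delta\text{ for every }\Delta\in\mathcal B\text{ with }T\cup S\in\Delta\}.$$
It depends on the family $\mathcal B$ but not on any particular member. By definition,
$$\Delta\in\mathcal B\text{ and }T\cup S\in\Delta\quad\Longrightarrow\quad\mathrm{cl}_T(S)\subseteq F(\Delta,T).\tag{1}$$

**Lemma 1.** If $T$ and $D$ are disjoint, at most $d$ elements $v\in D$ satisfy $v\notin\mathrm{cl}_T(D-v)$.

*Proof.* Let $D'$ be the set of these elements. For $v\in D'$, some member of $\mathcal B$ contains $T\cup(D-v)$, and hence $T\cup(D'-v)$, but does not contain $T+v$. So $(T,D')$ is a star. ∎

**Definition 5.** Let $\Gamma$ be any complex on $V$, let $T\in\Gamma$, and let $U\subseteq V\setminus T$ be nonempty. A sequence in $U$, with set of entries $S$, is *admissible* if its entries are distinct and $T\cup S\in\Gamma$. It is a *witness* for $(\Gamma,T,U)$ if it is admissible, has length less than $4d$, and satisfies at least one of the following:

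- **(a)** $|U\setminus F(\Gamma,T\cup S)|\ge|U|/4$;
- **(b)** $|U\cap\mathrm{cl}_T(S)|\ge\eta|U|$.

Let $\nu_U$ be the law of a sequence whose length is uniform in $\{0,\dots,4d-1\}$ and whose entries are independent and uniform in $U$.

**Lemma 2.** The witnesses for $(\Gamma,T,U)$ have $\nu_U$-probability at least $e^{-9d}$.

*Proof.* Put $r=4d$. Let $\alpha_j$ and $w_j$ be the probabilities that a uniform sequence in $U^j$ is admissible and is a witness, respectively. Let $w=\sum_{j<r}w_j$.

An admissible sequence of length $j<r$ that is not a witness fails (a). At least three quarters of its one-element extensions are therefore admissible. Thus $\alpha_{j+1}\ge\frac34(\alpha_j-w_j)$, and since $\alpha_0=1$,
$$\alpha_r\ge(3/4)^r-w.\tag{2}$$

Now fix an admissible sequence $(s_1,\dots,s_r)$, and write $S_I=\{s_i:i\in I\}$. Choose a uniform set $I\subseteq[r]$ of size $2d$ and a uniform index $j\notin I$. Conditioning on $I+j$ and applying Lemma 1 gives
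$$\Pr[s_j\notin\mathrm{cl}_T(S_I)]\le\frac d{2d+1}<\frac12.$$
So there are disjoint $I,J\subseteq[r]$ with $|I|=2d$, $|J|=d$ and $S_J\subseteq\mathrm{cl}_T(S_I)$. The subsequence indexed by $I$ is admissible.

Fix $I$ and $J$, and draw a uniform sequence in $U^r$. The probability that its $I$-subsequence is admissible and that $S_J\subseteq\mathrm{cl}_T(S_I)$ is at most $w_{2d}+\eta^d$. Indeed, that subsequence either is a witness or fails (b), and the entries indexed by $J$ are independent of it. There are at most $3^r$ pairs $(I,J)$, so
$$\alpha_r\le3^r(w+\eta^d)=3^rw+2^{-d}(3/4)^r.\tag{3}$$

By (2) and (3), $(1+3^r)w\ge\frac12(3/4)^r$, whence $w\ge4^{-r}/4$. The required probability is
$$\frac wr\ge\frac{2^{-8d}}{16d}\ge2^{-12d}\ge e^{-9d}.\qquad∎$$

### 3.3 Bounding the Information Cost

Let $B$ be a random member of $\mathcal B$, with an arbitrary law. We aim to grow a set $T\in B$ into a facet while revealing little information about $B$.

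A single witness may cost about $d$ units of information and make very little progress. We will therefore choose one witness for many independent copies of $B$ at once, so that each copy pays only its share.

A *state* is a finitely valued random variable $M$, jointly distributed with $B$, together with a set $T(M)$ such that $T(M)\in B$ almost surely. Its *cost* is $\mathbb I(B;M)$. Write
$$F_M=F(B,T(M)),\qquad p_v(M)=\Pr[v\notin F_M\mid M].$$
The state is *above* a fixed set $T$ if $T(M)\supseteq T$ always.

States can be composed. For each value $m$ of $M$, choose a state above $T(m)$ for the law of $B$ given $M=m$, and append its outcome to $M$. By the chain rule, the cost increases by the average cost of the chosen states.

We measure progress with the function
$$\psi(x)=x\ln(1+ax),\qquad 0\le x\le1.$$
Its derivative is $\psi'(x)=\ln(1+ax)+ax/(1+ax)$, so $\psi$ is increasing and convex. Also $0\le\psi\le\ell$.

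If $p\ge1/a$, then $\psi'(p)\ge1$. Moreover, at $0$ the function $\psi$ exceeds its tangent at $p$ by $ap^2/(1+ap)\ge p/2$. Consequently, for $p\ge1/a$ and any random $X\in[0,1]$ with $\mathbb EX\ge p$,
$$\mathbb E\psi(X)-\psi(p)\ \ge\ (\mathbb EX-p)+\frac p2\Pr[X=0].\tag{4}$$

In Lemmas 3–5, $T$ is a fixed set with $T\in B$ almost surely, and $p_v=\Pr[v\notin F(B,T)]$. Every state $M$ above $T$ satisfies $\mathbb Ep_v(M)\ge p_v$. By Jensen's inequality, its *gain* at $v$,
$$g_v=\mathbb E\psi(p_v(M))-\psi(p_v),$$
is nonnegative for every $v$.

**Lemma 3.** Let $A\subseteq V$ be nonempty, and put $\kappa=2^{22}d\ell/|A|$. If at least half of the elements $v\in A$ have $p_v\le1/16$, then some state $M$ above $T$ satisfies
$$\kappa\sum_{v\in A}g_v-\mathbb I(B;M)\ge\frac1a.$$

*Proof.* Suppose first that some $v\in A$ has both $p_v\le1/16$ and $p_v<1/a$. Reveal whether $v$ is free, and add it to $T$ if it is. In either outcome $p_v(M)=1$, so $g_v\ge\frac{15}{16}\ln(1+a)>\frac12$. By (E3), the cost is at most $\ell/a$. Since $\kappa\ge2^{22}\ell/a$, the claim follows.

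Otherwise, at least $|A|/2$ elements of $A$ have $p_v\in[1/a,1/16]$. These values lie in at most $\log_2a\le2\ell$ dyadic intervals. So there are a number $\lambda=2^{-i}\in[1/a,1/16]$, with $i$ an integer, and a set $U\subseteq A$ such that
$$|U|\ge\frac{|A|}{4\ell},\qquad \frac\lambda2<p_v\le\lambda\quad\text{for all }v\in U.$$
The set $U$ is disjoint from $T$, since elements of $T$ have $p_v=1$.

*The state.* Let $R=1/(16\lambda)$, which is a positive integer. Take independent copies $B_1=B,B_2,\dots,B_R$, and put $\Gamma=B_1\cap\dots\cap B_R$. This is a complex containing $T$.

Given these copies, draw $M$ from $\nu_U$ conditioned on being a witness for $(\Gamma,T,U)$. Let $S$ be its set of entries, and put
$$T(M)=\begin{cases}T&\text{if $S$ satisfies (b)},\\ T\cup S&\text{otherwise.}\end{cases}$$
Condition (b) does not involve $\Gamma$, so $T(M)$ is a function of $M$ alone. It belongs to every $B_i$. By symmetry, all pairs $(B_i,M)$ have the same law.

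*The cost.* Conditioning a distribution on an event of probability $q$ gives divergence $\ln(1/q)$. Lemma 2 and (E1) therefore give $\mathbb I(B_1,\dots,B_R;M)\le9d$. By (E2) and symmetry,
$$\mathbb I(B;M)\le\frac{9d}R=144\,d\lambda.\tag{5}$$

*The gain.* Suppose that (b) fails with probability at least $1/2$. Whenever it fails, (a) holds and $T(M)=T\cup S$. Hence $\mathbb E|U\setminus F(\Gamma,T(M))|\ge|U|/8$. Since $F(\Gamma,T(M))=\bigcap_iF(B_i,T(M))$, a union bound and symmetry yield
$$\sum_{v\in U}\mathbb Ep_v(M)\ge\frac{|U|}{8R}=2\lambda|U|.$$
As $\sum_{v\in U}p_v\le\lambda|U|$, inequality (4) gives $\sum_{v\in U}g_v\ge\lambda|U|$.

Suppose instead that (b) holds with probability at least $1/2$. Whenever it holds, $T(M)=T$, and (1) shows that $p_v(M)=0$ for at least $\eta|U|$ elements of $U$. Now (4) gives
$$\sum_{v\in U}g_v\ge\frac\lambda4\cdot\frac{\eta|U|}2=2^{-12}\lambda|U|.$$

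In both cases,
$$\kappa\sum_{v\in A}g_v\ge\frac{2^{22}d\ell}{|A|}\cdot2^{-12}\lambda\cdot\frac{|A|}{4\ell}=256\,d\lambda.$$
Subtracting (5) leaves at least $112\,d\lambda\ge1/a$. ∎

**Lemma 4.** For every fixed nonempty $A\subseteq V$, some state $M$ above $T$ has cost at most $2^{22}d\ell^2$ and satisfies $\mathbb E|A\setminus F_M|\ge|A|/64$.

*Proof.* With $\kappa$ as in Lemma 3, define on the states above $T$
$$\Phi(M)=\kappa\sum_{v\in A}\mathbb E\psi(p_v(M))-\mathbb I(B;M).$$
Its supremum $\Phi^*$ is finite, and the constant state has $\Phi\ge0$. Choose $M$ with $\Phi(M)\ge0$ and $\Phi(M)>\Phi^*-1/(2a)$. The first inequality gives
$$\mathbb I(B;M)\le\kappa|A|\ell=2^{22}d\ell^2.$$

Call a value $m$ *unfinished* if $p_v(m)\le1/16$ for at least half of the elements $v\in A$. Let $\beta$ be the probability that $M$ is unfinished. At each unfinished value, apply Lemma 3 to the conditional law of $B$ and the set $T(m)$. At the other values, do nothing. The composition increases $\Phi$ by at least $\beta/a$, so $\beta<1/2$. Therefore
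$$\mathbb E|A\setminus F_M|=\mathbb E\sum_{v\in A}p_v(M)\ge\frac12\cdot\frac{|A|}2\cdot\frac1{16}.\qquad∎$$

### 3.4 Bounding the Number of Complexes

Lemma 4 needs a fixed set $A$, whereas the free set depends on $B$. One further witness supplies a suitable $A$.

**Lemma 5.** Some state $M$ above $T$ has cost at most $(2^{22}+5)d\ell^2$ and satisfies
$$\mathbb E|F_M|\le(1-2^{-15})\,\mathbb E|F(B,T)|.$$

*Proof.* Write $F=F(B,T)$. If $F\ne\emptyset$, Lemma 2 provides a witness for $(B,T,F)$. Choose one as a function of $B$. Let $M_1$ record its set of entries $S$, together with the name of one condition, (a) or (b), that it satisfies. If $F=\emptyset$, record $S=\emptyset$ and (a).

There are at most $(en/d)^d$ subsets of $V$ of size at most $d$, and $S$ is a union of four of them. Hence $\mathbb H(M_1)\le4d\ell+\ln2\le5d\ell$.

If (a) is recorded, replace $T$ by $T\cup S$. At most $\frac34|F|$ elements remain free.

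If (b) is recorded, put $A=\mathrm{cl}_T(S)$. This set is determined by $M_1$. It is contained in $F$ by (1), and $|A|\ge\eta|F|>0$. Apply Lemma 4 to $A$, the set $T$ and the conditional law of $B$. The resulting composed state $M$ satisfies
$$\mathbb E\big[\,|F|-|F_M|\ \big|\ M_1\big]\ge\frac{|A|}{64}\ge2^{-15}\,\mathbb E\big[\,|F|\ \big|\ M_1\big].$$
Averaging over $M_1$ and adding the costs proves the lemma. ∎

*Proof of Theorem 4.* Let $B$ be uniform on $\mathcal B$, and start from $T=\emptyset$. Apply Lemma 5 a total of $\lceil2^{15}\ln a\rceil\le2^{15}\ell$ times, each time conditionally on the current state. We obtain a state $M$ with
$$\mathbb E|F_M|\le n/a=d,\qquad\mathbb I(B;M)\le2^{15}(2^{22}+5)d\ell^3.$$

Choose a facet $Y\supseteq T(M)$ of $B$, as a function of $(B,M)$, and put $Z=Y\setminus T(M)$. Then $Z\subseteq F_M$, so $\mathbb E|Z|\le d$. Subadditivity of entropy and (E3) give $\mathbb H(Z)\le d\ln(en/d)=d\ell$.

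The pair $(M,Z)$ determines $Y$. In turn $Y$ determines $B$, because facets are not shared. Hence
$$\ln|\mathcal B|=\mathbb H(B)\le\mathbb I(B;M)+\mathbb H(Z)\le2^{38}d\ell^3.\qquad∎$$

## 4 Rademacher Averages of Subgraphs

In this section and the next, fix a hereditary class $\mathcal C$ and a cube $(H_S)$ of dimension $b\ge c\Lambda$ in a member of $\mathcal C_n$, as provided by Theorem 3. Put $G_0=H_{[b]}$, and $G_i=H_{[b]-i}$ for $i\in[b]$. All these graphs belong to $\mathcal C_n$.

**Theorem 5.** For $m\ge n$, the largest Rademacher average of a sample of size $m$ from $\mathcal C_n$ lies between $c\sqrt{\Lambda/m}$ and $C\sqrt{L/m}$.

*Proof.* The upper bound follows from Theorem 1 and Corollary 1.

For the lower bound, take $k=\lfloor m/b\rfloor\ge m/(2b)$ copies of each of $G_1,\dots,G_b$, and complete the sample with copies of $G_0$. Let $Z_i$ be the sum of the signs on the copies of $G_i$, and choose the pattern $H_S$ with $S=\{i\in[b]:Z_i<0\}$. The copies of $G_0$ contribute zero in expectation. Khintchine's inequality gives $\mathbb E|Z_i|\ge\sqrt{k/2}$ for $i\in[b]$, so
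$$\mathcal R_{\mathcal S}\ge\frac1m\sum_{i=1}^b\mathbb E\max(Z_i,0)\ge\frac b{2m}\sqrt{\frac k2}\ge\frac14\sqrt{\frac bm}.\qquad∎$$

## 5 Applications

### 5.1 Approximate Frequent Subgraph Mining

A mining algorithm need not estimate infrequent patterns, nor use empirical frequencies. Neither freedom avoids the lower bound.

Let $m^*$ be the least sample size for which some algorithm returns an $\varepsilon$-close approximation with probability at least $1-\delta$, on every dataset from $\mathcal C_n$. The algorithm knows $\mathcal C$ and has unlimited computing power. It sees the dataset only through a uniform sample drawn with replacement.

**Theorem 6.** For every hereditary class, and all $0<\theta\le1/2$, $0<\varepsilon\le c$ and $0<\delta\le1/8$,
$$\frac c{\varepsilon^2}\left(\frac{L}{\ln^3(en/L)}+\ln\frac1\delta\right)\ \le\ m^*\ \le\ \frac C{\varepsilon^2}\left(L+\ln\frac1\delta\right).$$

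*Proof.* The upper bound is that of [Pel22]. By Theorem 1 and Corollary 1, a sample of this size estimates all frequencies within $\varepsilon/2$. It then suffices to mine the sample at threshold $\theta-\varepsilon/2$.

For the lower bound, suppose that an algorithm succeeds with $m$ samples. Given a distribution $q$ on $\{0,\dots,b\}$, let $\pi_q$ return $G_0$ with probability $1/2$, and otherwise return $G_i$ with $i\sim q$. One sample from $q$ suffices to simulate one from $\pi_q$. For every $S\subseteq[b]$,
$$f_{\pi_q}(H_S)=1-q(S)/2\ge\theta.$$

If $q$ is rational, then $\pi_q$ is the uniform distribution on a dataset from $\mathcal C_n$. With probability at least $1-\delta$, the algorithm therefore reports every $H_S$, and so estimates every $q(S)$ within $2\varepsilon$. Output any distribution that agrees with all these estimates within $2\varepsilon$, or an arbitrary one if none exists. On success, its total variation distance from $q$ is at most $4\varepsilon$, since sets containing $0$ are handled by taking complements.

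For an arbitrary $q$, choose a rational distribution within distance $\min(\varepsilon,\delta/(m+1))$ and couple the two samples. The same estimator then has error at most $5\varepsilon$ with probability at least $1-2\delta$. Theorem 2 gives $m\ge c(b+\ln(1/\delta))/\varepsilon^2$, and $b\ge c\Lambda$. ∎

In particular, every hereditary class with $L=\Omega(n)$ has $m^*=\Theta((n+\ln(1/\delta))/\varepsilon^2)$.

The cube also gives an exact reduction. Replacing each transaction $S\subseteq[b]$ of an itemset dataset by $H_S$ produces a dataset from $\mathcal C_n$ in which $H_{S'}$ has the frequency of the itemset $S'$. Thus subgraph mining on any hereditary class contains itemset mining on $c\Lambda$ items. Information-theoretic lower bounds for itemsets, such as the sketching bounds of [LMTU16], transfer directly.

### 5.2 True Frequent Subgraph Mining

In true frequent subgraph mining [Pel22], the samples come from an unknown distribution on graphs, and the approximation must hold for that distribution.

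**Corollary 2.** The bounds of Theorem 6 also hold for true frequent subgraph mining over all distributions on $\mathcal C_n$.

*Proof.* The proof of the upper bound applies to every distribution. The lower bound already holds for uniform distributions on datasets. ∎

### 5.3 Other Pattern Languages

Let $E$ be a nonempty set of at most $n$ elements, with an equivalence relation $\cong$ on its subsets. Assume that $X\cong X'$ implies that $|X|=|X'|$ and that each subset of $X$ is equivalent to a subset of $X'$. Write $X\preceq X'$ if $X$ is equivalent to a subset of $X'$.

Let $\mathcal K$ be a family of nonempty subsets of $E$ that contains the singletons, is closed under $\cong$, and contains the union of any two intersecting members. Regard its equivalence classes as patterns.

**Theorem 7.** If there are $N$ patterns and no cube has dimension greater than $b$, where $1\le b\le n$, then $\ln N\le Cb\ln^3(en/b)$.

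*Proof.* Repeat the argument of Section 3.1 with $E$ in place of the node set. The assumptions make $\preceq$ transitive and well defined on equivalence classes. They also ensure that $\{\rho\}\cup\bigcup_{v\in S}X_v$ belongs to $\mathcal K$. No other property of graphs was used. ∎

Taking $E$ to be the edges of a graph, and $\mathcal K$ its connected edge sets, covers non-induced subgraph mining, with $n$ bounding the number of edges. Taking $E$ to be the item occurrences of a sequence of itemsets, and $\mathcal K$ all its nonempty subsets, covers sequential patterns.

Taking all nonempty node sets of a graph gives a structural form of Shelah's theorem [She98]. That theorem states that, for fixed $K$, an $n$-node graph with no clique or independent set of size $K\log n$ has $2^{\Omega(n)}$ non-isomorphic induced subgraphs. By Theorem 7, these subgraphs include a Boolean lattice of dimension $\Omega(n)$.

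## 6 Conclusions

Up to three logarithmic factors, a hereditary restriction reduces the worst-case sample complexity of subgraph mining only by reducing the number of patterns in a transaction. Larger savings must come from other information, such as the distribution of the transactions. Our lower bounds are asymptotic, with unoptimized constants, and a particular dataset may be much easier than its class.

Two questions remain open. The first is the optimal exponent of the logarithm in Theorem 3, which lies between one and three. The second concerns patterns restricted to $k<n$ nodes. Applying our results to $\mathcal C_k$ gives a lower bound in that setting, but we have not shown that it always nearly matches the number of such patterns in an $n$-node transaction.
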